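# A short proof of the convergence of parallel overrelaxation backpropagation in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short, self-contained proof of Zhao's convergence theorem for the parallel algorithm underlying Hilbert parallel overrelaxation backpropagation (HPORBP). The proof rests on one inequality, valid for any number of consecutive iterations. Applied to one iteration, it shows that the objective values converge. Applied to iterations whose learning rates add up to about $\varepsilon$, it shows that the gradients tend to zero. No perturbation theorem, auxiliary lemma on sequences, or argument by contradiction is needed. As in the original proof, the gradient conditions are imposed on the individual error functionals, and two examples show that imposing them on the sum alone is insufficient.

**Keywords:** functional data; backpropagation; incremental gradient method; Hilbert space; convergence

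## 1. Introduction

Backpropagation trains a feedforward neural network by correcting its weights one sample at a time. A correction may increase the total error, so the usual theory of descent methods does not apply directly. Mangasarian and Solodov [1] proved the convergence of serial and parallel backpropagation by treating them as perturbed gradient methods. De Leone *et al.* [2] applied their results to an overrelaxation variant, in which every new weight is used immediately. To learn functional data, Zhao [3] introduced a parallel overrelaxation algorithm with weights in a Hilbert space. The main result, Theorem 3.4 of [3], says that the objective values converge, the gradients tend to zero, and all accumulation points are stationary. Its proof uses two lemmas and a long error estimate, and it refers to [1] for the limiting argument.

The delicate assertion is that the whole sequence of gradients tends to zero. Write $\alpha_i$ for the learning rates and $g_i$ for the gradient norms. The shortest earlier route known to us has four stages:

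1. prove an approximate descent inequality for one iteration;
2. deduce that $\sum_i\alpha_i g_i^2<\infty$;
3. bound the variation of $g_i$ in terms of the learning rates;
4. exclude oscillation of $g_i$, usually by a contradiction argument about its passages between two levels.

Arguments of this kind appear in Bertsekas and Tsitsiklis [4], Li *et al.* [5], and Li and Milzarek [6]. The last stage is often isolated as a lemma on sequences ([7], [8, Lemma 5]), as in Orabona's simplification [9] of [4].

In this paper, we remove stages 2–4. With one more use of the triangle inequality, the computation in stage 1 applies to any number of consecutive iterations. It then bounds each $g_i^2$ by a difference quotient of a convergent sequence plus a small error, and it remains only to take a limit.

Two earlier ideas are used. Grouping iterations by the sum of their learning rates is classical in stochastic approximation [10]. Tadić [11] and Qiu *et al.* [12] use descent estimates over such groups to prove the convergence of stochastic gradient methods, and these are the works closest to ours in method. Bounding a derivative by a difference quotient is the classical Hadamard–Landau argument, which also underlies the direct proof of Barbălat's lemma by Farkas and Wegner [13]. Our contribution is to combine these ideas so that one estimate handles the sample order, the overrelaxation, the averaging, and the passage to the limit. Unlike the analysis in [12], it needs no restriction on the size of a group, no partition into groups, and no transfer from their endpoints to the other iterates.

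Section 2 recalls the problem and the algorithm. Section 3 contains the entire proof. Section 4 examines the hypotheses through two examples, and Section 5 concludes.

## 2. Hilbert parallel overrelaxation backpropagation algorithm

This section fixes the notation, which follows [3].

### 2.1. Error functionals

Let $\mathcal H$ be a real Hilbert space, and give $\mathcal H^m$ the inner product $\langle\mathbf w,\mathbf v\rangle=\sum_{k=1}^m\langle w_k,v_k\rangle$. For a Fréchet differentiable functional $f$ on $\mathcal H^m$, let $\partial_kf$ denote the $k$th component of its gradient $\nabla f$.

Let $\phi_1,\dots,\phi_p$ be Fréchet differentiable functionals on $\mathcal H^m$. In network training, $\phi_\mu$ is the error on the $\mu$th sample. The samples are assigned to $T\ge1$ processors by a partition of $\{1,\dots,p\}$ into sets $J_l=\{l_1,\dots,l_{n_l}\}$. The objective is

$$\phi=\sum_{l=1}^T\sum_{j=1}^{n_l}\frac{n_l}{p}\,\phi_{l_j}.\tag{2.1}$$

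We assume that there are $L,M>0$ such that, for all $\mu$ and all $\mathbf w,\mathbf v\in\mathcal H^m$,

$$\|\nabla\phi_\mu(\mathbf w)-\nabla\phi_\mu(\mathbf v)\|\le L\|\mathbf w-\mathbf v\|,\qquad \|\nabla\phi_\mu(\mathbf w)\|\le M.\tag{2.2}$$

The sum (2.1) has $p$ terms with coefficients at most $1$. Hence $\nabla\phi$ is $pL$-Lipschitz and bounded by $pM$.

**Remark 2.1.** Theorem 3.4 of [3] displays the conditions (2.2) only for $\phi$, but they are used there for each $\phi_\mu$. The Lipschitz condition enters the estimate of $\|\mathbf e^i\|$, and the bound enters formula (3.11) of that paper. The remark following that theorem also applies the assumptions to the individual functionals. Section 4 shows that the statement is false if either condition is imposed on $\phi$ alone.

### 2.2. The parallel algorithm

**Algorithm 2.2** ([3, Algorithm 3.1]). Choose $\mathbf w^0\in\mathcal H^m$ and learning rates $\alpha_i>0$. At iteration $i=0,1,\dots$, stop if $\nabla\phi(\mathbf w^i)=0$. Otherwise, do the following.

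- Each processor $l$ sets $\mathbf w^{i,l,1}=\mathbf w^i$. For $j=1,\dots,n_l$, and for $k=1,\dots,m$ within each $j$, it performs the update

$$w_k^{i,l,j+1}=w_k^{i,l,j}-\alpha_i\,\partial_k\phi_{l_j}(\mathbf w^{i,l,j,k}),\tag{2.3}$$

  where the *evaluation point* is its current weight vector,

$$\mathbf w^{i,l,j,k}=\big[w_1^{i,l,j+1},\dots,w_{k-1}^{i,l,j+1},w_k^{i,l,j},\dots,w_m^{i,l,j}\big]^\top .$$

- The results are averaged:

$$\mathbf w^{i+1}=\sum_{l=1}^T\frac{n_l}{p}\,\mathbf w^{i,l,n_l+1}.\tag{2.4}$$

Since $\sum_l n_l=p$, the average (2.4) is a convex combination. A run that stops has reached a stationary point, so we consider only infinite runs.

## 3. Convergence of the Hilbert parallel overrelaxation backpropagation algorithm

We first show that consecutive iterations with total learning rate $\tau$ act like one gradient step with rate $\tau$, up to an error of order $\tau^2$.

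**Lemma 3.1.** *Assume (2.2), and put $K=\sqrt m\,pM$ and $C=2pLK^2$. For any $r>i\ge0$, with $\tau=\alpha_i+\dots+\alpha_{r-1}$,*

$$\phi(\mathbf w^r)\le\phi(\mathbf w^i)-\tau\|\nabla\phi(\mathbf w^i)\|^2+C\tau^2.\tag{3.1}$$

*Proof.* Put $\mathbf d=\mathbf w^r-\mathbf w^i$ and $\mathbf g=\nabla\phi(\mathbf w^i)$. In iteration $s$, a processor changes each of the $m$ components at most $p$ times, each time by at most $M\alpha_s$. Its weight vector therefore stays within $K\alpha_s$ of $\mathbf w^s$, and so does the average $\mathbf w^{s+1}$. By the triangle inequality,

$$\|\mathbf d\|\le K\tau,\qquad\|\mathbf w^{s,l,j,k}-\mathbf w^i\|\le K\tau\quad(i\le s<r).\tag{3.2}$$

Adding the updates (2.3) and using (2.4) gives

$$d_k=-\sum_{s=i}^{r-1}\alpha_s\sum_{l=1}^T\sum_{j=1}^{n_l}\frac{n_l}{p}\,\partial_k\phi_{l_j}(\mathbf w^{s,l,j,k}).$$

Replacing every evaluation point by $\mathbf w^i$ turns the right side into $-\tau\,\partial_k\phi(\mathbf w^i)$. By (3.2), this changes each partial gradient by at most $LK\tau$, and hence the whole sum by at most $pLK\tau^2$. Thus $\|\mathbf d+\tau\mathbf g\|\le\sqrt m\,pLK\tau^2$.

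By the mean value theorem for $t\mapsto\phi(\mathbf w^i+t\mathbf d)$, there is $\theta\in(0,1)$ with

$$\begin{aligned}
\phi(\mathbf w^r)-\phi(\mathbf w^i)&=\langle\nabla\phi(\mathbf w^i+\theta\mathbf d),\mathbf d\rangle\\
&\le\langle\mathbf g,\mathbf d\rangle+pL\|\mathbf d\|^2\\
&\le-\tau\|\mathbf g\|^2+pM\|\mathbf d+\tau\mathbf g\|+pL\|\mathbf d\|^2.
\end{aligned}$$

Each of the last two terms is at most $pLK^2\tau^2$. □

**Theorem 3.2** ([3, Theorem 3.4]). *Assume (2.2), $\inf_{\mathcal H^m}\phi>-\infty$, and*

$$\sum_{i=0}^\infty\alpha_i=\infty,\qquad\sum_{i=0}^\infty\alpha_i^2<\infty.\tag{3.3}$$

*Then every sequence $\{\mathbf w^i\}$ generated by Algorithm 2.2 has the following properties:*

1. *$\{\phi(\mathbf w^i)\}$ converges;*
2. *$\|\nabla\phi(\mathbf w^i)\|\to0$;*
3. *$\nabla\phi(\bar{\mathbf w})=0$ at every accumulation point $\bar{\mathbf w}$ of $\{\mathbf w^i\}$.*

*Proof.* (1) By (3.1) with $r=i+1$, the sequence $\phi(\mathbf w^i)+C\sum_{s\ge i}\alpha_s^2$ is nonincreasing. It is bounded below, and its second term tends to zero. Hence $\phi(\mathbf w^i)$ converges.

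(2) Fix $\varepsilon>0$. Since $\sum_s\alpha_s=\infty$, for each $i$ there is a least $r(i)>i$ such that $\tau_i=\alpha_i+\dots+\alpha_{r(i)-1}\ge\varepsilon$. Minimality gives $\tau_i<\varepsilon+\alpha_{r(i)-1}$, and $\alpha_s\to0$, so $\tau_i\to\varepsilon$. By (3.1) and part (1),

$$\|\nabla\phi(\mathbf w^i)\|^2\le\frac{\phi(\mathbf w^i)-\phi(\mathbf w^{r(i)})}{\tau_i}+C\tau_i\longrightarrow C\varepsilon\qquad(i\to\infty).$$

As $\varepsilon$ is arbitrary, (2) follows.

(3) This follows from (2) and the continuity of $\nabla\phi$. □

The proof is now complete, and it uses nothing from the rest of the paper.

**Remark 3.3.** If every $\phi_\mu$ is nonnegative, as squared errors are, the bound $M$ can be dropped from the hypotheses. We adapt an argument used for random reshuffling in [5].

Let $G=\max_\mu\|\nabla\phi_\mu\|$. The mean value theorem gives

$$0\le\phi_\mu\Big(\mathbf w-\frac{\nabla\phi_\mu(\mathbf w)}{2L}\Big)\le\phi_\mu(\mathbf w)-\frac{\|\nabla\phi_\mu(\mathbf w)\|^2}{4L}.$$

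Since $\phi_\mu\le p\phi$, it follows that $G^2\le4pL\phi$. The function $G$ is $L$-Lipschitz, so one update (2.3) multiplies its value at the current weight vector by at most $1+L\alpha_i$. Hence $G\le B\,G(\mathbf w^i)$ at all evaluation points of iteration $i$, where $B=(1+L\sup_s\alpha_s)^{mp}$.

The proof of Lemma 3.1 uses the bound $M$ only at the evaluation points of iterations $i,\dots,r-1$, which include $\mathbf w^i$. Taking $r=i+1$ and $M=B\,G(\mathbf w^i)$ therefore yields

$$\phi(\mathbf w^{i+1})\le(1+8mp^4L^2B^2\alpha_i^2)\,\phi(\mathbf w^i).$$

By (3.3), $\phi(\mathbf w^i)$ is bounded. Thus $G$ is bounded over all evaluation points of the run, and the proofs of Lemma 3.1 and Theorem 3.2 apply unchanged.

## 4. Examples

This section justifies Remark 2.1. In both examples $m=T=1$, so $\phi=\sum_\mu\phi_\mu$. In both, $\phi$ is bounded below and has a bounded Lipschitz gradient.

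**Example 4.1** (The individual gradients are bounded but not Lipschitz). Take $\mathcal H=\mathbb R$, $p=2$, and $\alpha_i=1/(i+1)$. Put $a_i=2\sum_{s<i}\alpha_s$ and $b_i=a_i+\alpha_i$. The points $a_0<b_0<a_1<b_1<\cdots$ tend to infinity, so there is a smooth function $h$ with

$$|h|\le1,\qquad|h'|\le2,\qquad h'(a_i)=-1,\qquad h'(b_i)=1+\cos b_i.$$

To construct it, fix a smooth $\beta$ supported in $[-1,1]$ with $\beta'(0)=1$ and $|\beta'|\le1$. For each point $z$ with prescribed slope $c$, take the term $c\rho\,\beta((x-z)/\rho)$. Choose the radii $\rho\le1/2$ so that the supports are disjoint, and add these terms.

Let $\phi_1(x)=1+h(x)$ and $\phi_2(x)=2+\sin x-h(x)$. Both are nonnegative with bounded derivatives, and $\phi(x)=3+\sin x$. Since $\phi_1'(a_i)=\phi_2'(b_i)=-1$, iteration $i$ moves $a_i$ to $b_i$ and then to $a_{i+1}$. Starting at $0$, we obtain $w^i=a_i$. These numbers are rational, so $\cos a_i\ne0$ and the algorithm never stops.

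The sequence $a_i$ tends to infinity with increments tending to zero. Therefore neither $\sin a_i$ nor $\cos a_i$ converges, and conclusions (1) and (2) both fail.

**Example 4.2** (The individual gradients are Lipschitz but not all bounded). Take $\mathcal H=\mathbb R^2$, $p=3$, and

$$\phi_1(x,y)=\tfrac12(x+y)^2,\qquad\phi_2=-\phi_1,\qquad\phi_3(x,y)=\arctan x+\sqrt{1+y^2}.$$

Then $\phi=\phi_3$ has no stationary point. Moreover, $\nabla\phi(x_i,y_i)\to0$ forces $y_i\to0$ and $|x_i+y_i|\to\infty$.

In an iteration with rate $\alpha$ starting at $(x,y)$, the first two updates together change $y$ by $-2\alpha^2(x+y)$. The third changes it by at most $\alpha$. Hence, if $|x+y|\ge1$ and $\alpha=|x+y|^{-1/2}$, the iteration changes $y$ by at least $1$ in absolute value.

Suppose that conclusion (2) held for every starting point and all rates satisfying (3.3). We build a run in stages $\nu=1,2,\dots$. In stage $\nu$, use the rates $2^{-\nu}/t$, $t=1,2,\dots$, until their sum exceeds $1$ and $|x+y|\ge2^\nu$. By the supposition, this takes finitely many iterations. End the stage with one iteration at the rate $|x+y|^{-1/2}$.

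Stage $\nu$ contributes at least $1$ to $\sum\alpha_i$ and at most $4^{-\nu}\pi^2/6+2^{-\nu}$ to $\sum\alpha_i^2$, so the resulting rates satisfy (3.3). However, $y$ jumps by at least $1$ in every stage, which contradicts $y_i\to0$. Thus conclusion (2) fails for some admissible run.

## 5. Conclusions

We have derived all three assertions of Zhao's theorem from the single inequality (3.1). The proof uses only the triangle and Cauchy–Schwarz inequalities, the mean value theorem, and the convergence of bounded monotone sequences. It covers every real Hilbert space, any number of processors, and all positive learning rates satisfying (3.3), monotone or not. The examples show that neither gradient condition can in general be moved from the individual functionals to their sum.
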